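\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\tht}{\theta}
\newcommand{\be}{{\bm{\epsilon}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bV}{{\bm{V}}}
\newcommand{\bn}{{\bm{\nu}}}
\newcommand{\dS}{d\bm{\Sigma}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\indc}[1]{\mathbf{1}[{#1}]}
\newcommand{\ELBO}{\mathsf{ELBO}}
\newcommand{\Rep}{\mathsf{RepGrad}}
\newcommand{\Bou}{\mathsf{BouContr}}

\title{Reparameterization Gradient\\ by Counting Boundary Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

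\begin{abstract}
We give an elementary proof of the theorem of Lee, Yu and Yang on variational inference for non-differentiable models. The theorem writes the gradient of the variational objective as the reparameterization gradient plus surface integrals over the boundaries where the density may jump. The proofs known to us get these integrals from some form of the divergence theorem. Our proof instead fixes a noise sample and moves the parameter. The sample's objective is then a function of one variable with finitely many jumps, and the fundamental theorem of calculus applies to it. Its smooth part averages to the reparameterization gradient, and a change of variables shows that its jumps average to the surface integrals. The argument needs no transport theorem, divergence theorem or Schwartz-space approximation, and it covers curved boundaries, corners and unbounded regions. It also identifies the exact condition at infinity under which the theorem holds.
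\end{abstract}

\section{Introduction}

Variational inference fits a parameterized distribution to a posterior by gradient ascent, and so it needs a formula for the gradient of an expectation. For smooth models, the reparameterization trick~\cite{Kingma,Rezende} supplies one: write the latent variable as a function of the parameter and some noise, and differentiate with the noise held fixed. When a model branches on its latent variables, its density may jump, and this recipe is biased. Lee, Yu and Yang~\cite[Theorem~1]{LYY} showed that the missing part of the gradient is a sum of surface integrals, and built an unbiased estimator on this result.

We look for a proof of their theorem that is nearly as elementary as the trick itself. The original proof has three ingredients. A transport theorem for moving domains~\cite{Flanders} introduces a divergence term, the divergence theorem removes it again, and an approximation in the Schwartz space deals with unbounded regions. The shortest alternative that we know applies the divergence theorem in space-time~\cite{Bothe}. In both, the surface integral comes out of a cited theorem, and the work on edges and corners is done inside that theorem.

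In this paper, we obtain the surface integral directly. As the parameter moves, a sample with fixed noise travels along a curve, and its objective jumps whenever the curve crosses a boundary. We list these crossings in two ways, by the sample that crosses and by the time and place of the crossing. The Jacobian between the two lists is the normal speed of the boundary times its area element. This is precisely the weight in the surface integral.

Our proof works under the hypotheses that the original proof uses, several of which are not repeated in the original statement. One of them is a condition at infinity that is implicit in the original limiting step. We show that it is necessary, and that Gaussian noise alone does not guarantee it.

\section{Variational Inference and Non-differentiable Models}
\label{sec:background}

We start by recalling the setting of~\cite{LYY}, whose notation we keep.

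Let $r(\bz)$ be the joint density of a model, evaluated at the observed data and viewed as a function of the latent variable $\bz\in\R^n$. Given densities $q_\tht$ indexed by $\tht\in\R^d$, variational inference maximizes the \emph{evidence lower bound}
\[
\ELBO_\tht \defeq \int q_\tht(\bz)\log\frac{r(\bz)}{q_\tht(\bz)}\,d\bz .
\]

A \emph{reparameterization} presents $q_\tht$ as the law of $f_\tht(\be)$, where the noise $\be\in\R^n$ has a fixed density $q$ and each $f_\tht$ is a bijection of $\R^n$. Both $f_\tht(\be)$ and $f_\tht^{-1}(\bz)$ are smooth in all their arguments ($C^2$ is enough). Thus,
\begin{equation}
\label{eqn:density}
q_\tht(f_\tht(\be)) = q(\be)\,/\,|\det Df_\tht(\be)|.
\end{equation}
A product with a factor $q$ or $q_\tht$ is read as $0$ where that factor vanishes. We take $q$ and $q\log q$ to be $C^1$. This is true of every positive $C^1$ density, and of the Schwartz densities used in~\cite{LYY}.\footnote{By Taylor's theorem, a non-negative $C^2$ function satisfies $|\nabla q|^2\le Cq$ locally. So the gradient of $q\log q$ exists, vanishes and is continuous at each zero of $q$.}

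The models of interest have the form
\[
r(\bz)=\sum_{k=1}^K \indc{\bz\in R_k}\, r_k(\bz),
\]
where the functions $r_k:\R^n\to[0,\infty)$ are $C^1$, and the measurable sets $R_k$ partition $\R^n$ and have Lebesgue-null boundaries. For such a model, put
\[
h_k(\be,\tht)\defeq\log\frac{r_k(f_\tht(\be))}{q_\tht(f_\tht(\be))},
\qquad
\bV(\be,\tht)_{ij}\defeq\frac{\partial (f_\tht^{-1}(\bz))_j}{\partial\tht_i}\bigg|_{\bz=f_\tht(\be)} .
\]
In noise coordinates, the $k$-th region is $f_\tht^{-1}(R_k)$. It moves with $\tht$, and the $i$-th row of the $d\times n$ matrix $\bV$ is its velocity when $\tht_i$ plays the role of time. We write $\bullet$ for the product of a matrix and a vector, and $\nabla_\tht$ for the vector of partial derivatives in $\tht$.

\section{Boundary Crossings for Non-differentiable Models}
\label{sec:result}

Our contribution is a new proof of the gradient formula of~\cite{LYY}. The formula rests on three conditions, one for each ingredient of its original proof.

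First, the boundaries must carry an area and an outward normal, since otherwise a surface integral over them has no meaning. The original proof takes them to be piecewise smooth~\cite[Theorem~7]{LYY}. Our \emph{boundary condition} asks for less. Apart from a set of \emph{edges} of zero $(n{-}1)$-dimensional Hausdorff measure, $\partial R_k$ is a countable disjoint union of \emph{patches} $\sigma_j(A_j)$. Here $\sigma_j$ is a $C^1$ embedding of an open set $U_j\subset\R^{n-1}$, and $A_j\subset U_j$ is Borel; for $n=1$, a patch is a point of unit area. Bounded parts of $\partial R_k$ have finite area. The patches have a Borel unit normal $\bn$ that is \emph{outward}: a $C^1$ curve that passes through a point of a patch with velocity $\bm v$, where $\bm v\cdot\bn>0$, is in the interior of $R_k$ just before and outside its closure just after.

The set $f_\tht^{-1}(R_k)$ inherits this condition, with patch maps $f_\tht^{-1}\circ\sigma_j$ and outward normal proportional to $(Df_\tht)^\intercal\bn$. Surface integrals have their usual definition. On a patch with coordinates $\bu$, we set $\dS=\bn J\,d\bu$, where $\bn$ is the outward unit normal and $J$ is the $(n{-}1)$-volume spanned by the partial derivatives of the patch map.

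Second, we need the \emph{domination condition} of~\cite[Theorem~6]{LYY}. The function
\[
s_k(\bz,\tht)\defeq q_\tht(\bz)\log\frac{r_k(\bz)}{q_\tht(\bz)}
\]
is integrable over $R_k$. Moreover, as any one coordinate $\tht_i$ ranges over some interval around its given value, $\partial s_k/\partial\tht_i$ exists and is bounded by a fixed integrable function of $\bz$, for almost every $\bz\in R_k$.

Third, we need a \emph{tail condition} at the given $\tht$. Fix a smooth, compactly supported $\chi:\R^n\to[0,1]$ that equals $1$ near the origin, and let $\chi_m(\be)\defeq\chi(\be/m)$. The condition is that the integrals in Theorem~\ref{thm:main} converge absolutely, and that
\begin{equation}
\label{eqn:tail}
\lim_{m\to\infty}\ \sum_{k=1}^K\int_{f_\tht^{-1}(R_k)} (q\,h_k\bV)\bullet\nabla\chi_m\;d\be=0 .
\end{equation}
Since $|\nabla\chi_m|\le C/m$, the limit is zero as soon as each $q\,h_k\bV$ is integrable over its region. This is the case when $q$ is a Schwartz density and $h_k\bV$ grows at most polynomially.

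Under these conditions, we prove the following theorem:
\begin{theorem}[Lee, Yu and Yang]
\label{thm:main}
The gradient $\nabla_\tht\ELBO_\tht$ exists and equals
\[
\underbrace{\mathbb{E}_{q(\be)}\Bigg[\sum_{k=1}^K\indc{f_\tht(\be)\in R_k}\,\nabla_\tht h_k(\be,\tht)\Bigg]}_{\Rep_\tht}
+
\underbrace{\sum_{k=1}^K\int_{f_\tht^{-1}(\partial R_k)}\big(q(\be)h_k(\be,\tht)\bV(\be,\tht)\big)\bullet\dS}_{\Bou_\tht}.
\]
\end{theorem}

Our proof reads the two terms as the two ways in which the objective of one sample can change. While the sample stays in the $k$-th region, its objective drifts at the rate $\nabla_\tht h_k$, and this gives $\Rep_\tht$. When the sample enters or leaves the region, it gains or loses $h_k$. Samples enter through a piece of the boundary at the signed rate $q\bV\bullet\dS$, and this gives $\Bou_\tht$. The full proof is in Section~\ref{sec:proof} of the supplementary material.

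For instance, take $f_\tht(\epsilon)=\epsilon+\tht$ on $\R$, with $R_1=(0,\infty)$ and $R_2=(-\infty,0]$. As $\tht$ goes from $a$ to $b$, each sample $\epsilon\in(-b,-a)$ crosses once, at time $-\epsilon$. The expected jump is therefore
\[
\int_{-b}^{-a}q(\epsilon)\,(h_1-h_2)(\epsilon,-\epsilon)\,d\epsilon
=\int_a^b q(-\tht)\,(h_1-h_2)(-\tht,\tht)\,d\tht
=\int_a^b\Bou_\tht\,d\tht .
\]
The general proof makes the same substitution in $n$ variables.

One may ask whether \eqref{eqn:tail} weakens the theorem, as it is not displayed in~\cite{LYY}. It does not. The original proof replaces $q$ by compactly supported approximations and passes to the limit in the integral of the divergence of $q\,h_k\bV$. For the standard approximations $\chi_m q$, the product rule shows that this step requires \eqref{eqn:tail}. Our proof shows more: under the other conditions, the limit in \eqref{eqn:tail} always exists and equals $\Rep_\tht+\Bou_\tht-\nabla_\tht\ELBO_\tht$. So \eqref{eqn:tail} excludes only models for which the formula is false. The next proposition, which the proof does not use, says that such models exist.

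\begin{proposition}
\label{prop:tail}
If \eqref{eqn:tail} is omitted, the formula can fail even when $K=1$ and $q$ is Gaussian.
\end{proposition}
\begin{proof}
Let $n=2$, $d=1$ and $q$ be standard normal. The diffeomorphism $w(\be)=\be\,(1-e^{-|\be|^2/2})^{1/2}/|\be|$ carries $q$ to the uniform law on the open unit disc. Choose a smooth $\beta:\R\to[0,1]$ supported in $[-1,1]$ with $\beta(0)=1$. On the disc, define
\[
\lambda(\by)=1-|\by|^2,\qquad H_t(\by)=y_2\,\beta\big(t/\lambda(\by)^2\big),\qquad \bm X_t=(\partial_2H_t,\,-\partial_1H_t).
\]
The field $\bm X_t$ is divergence-free, and it vanishes where $\lambda^2<|t|$. Also, $\bm X_0=(1,0)$ and $|\bm X_t\cdot\nabla\lambda|=|\beta\,\partial_1\lambda|\le2$. If a trajectory reached the circle at a finite time $t_*$, forward or backward, it would satisfy $\lambda\le2|t-t_*|$. Then $\lambda^2<|t|$ for all $t\ne t_*$ near $t_*$, so the trajectory would be at rest there, which is impossible. Hence the flow $\varphi_t$ from time $0$ is a smooth family of area-preserving diffeomorphisms of the disc.

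Now set $f_\tht=w^{-1}\circ\varphi_\tht\circ w$ and $r=q\,e^{w_1}$. Then $q_\tht=q$ for all $\tht$, so the domination condition holds and $\ELBO_\tht$ is constant. There is no boundary, so $\Bou_\tht=0$. But $h_1(\be,\tht)$ is the first coordinate of $\varphi_\tht(w(\be))$, whose derivative at $\tht=0$ is $1$. Thus $\Rep_0=1$.
\end{proof}

Counting crossings never differentiates $q$. So the same count gives an integrated formula for discontinuous noise densities, such as uniform or exponential ones:
\begin{corollary}
\label{cor:integrated}
Let $d=1$, let every $r_k$ be positive, and let $q$ be any Borel density, with $q_\tht$ given by \eqref{eqn:density}. Of the three conditions, assume only the boundary condition. Then
\[
\ELBO_b-\ELBO_a=\int_a^b(\Rep_\tht+\Bou_\tht)\,d\tht,
\]
provided that the two integrals on the left and the double integrals on the right converge absolutely.
\end{corollary}

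\section{Comparison of Proofs}
\label{sec:comparison}

We compare our proof with three existing routes to the formula, counting both what each route does and what it cites.

\paragraph{Baselines.}
\begin{itemize}
\item The \emph{transport route}~\cite{LYY,Flanders} pulls the integral back to a fixed domain, differentiates a Jacobian determinant, and pushes the result forward as a divergence. It then cites the divergence theorem for piecewise smooth regions.
\item The \emph{space-time route}, as given by Bothe and K\"ohne~\cite[Theorems~1.1 and~3.1]{Bothe}, applies the Gauss--Green formula to the tube that the region sweeps in $\R^{n+1}$. The tube must be a bounded Lipschitz domain. To reach the surface integral, one either applies the divergence theorem again or converts the integral over the side of the tube into integrals over its time slices.
\item The \emph{distributional route}, used by Scheffler \emph{et al.}~\cite{Scheffler} when $f_\tht$ is a translation, cites the jump formula for the derivative of a piecewise smooth function. For an indicator function, that formula is the divergence theorem.
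\end{itemize}

\paragraph{Results.}
Each baseline is a reduction to the divergence theorem on regions with corners. The usual proof of that theorem takes a partition of unity, a computation in graph coordinates, and an approximation for the non-smooth part of the boundary. Our proof drops both the reduction and the theorem. Besides Fubini's theorem and dominated convergence, it uses the fundamental theorem of calculus and substitution in $\R^n$. Its one geometric computation is that volume equals base times height. Corners need no approximation, because almost no sample meets them.

The divergence theorem is not concealed in the substitution rule, which we derive in a few lines from its ordinary one-to-one form in Section~\ref{sec:substitution}. It is in fact a by-product of the count. For $f_t(\be)=\be-t\bm e_i$ and a compactly supported $C^1$ function $F(\be)$, equation \eqref{eqn:swap} below yields $\int_R\partial_iF=\int_{\partial R}F\bm e_i\cdot\dS$. So the count proves, in one pass, both the transport formula and the theorem that the baselines cite. If the Gauss--Green formula is taken for granted, the space-time route is also short for compact Lipschitz regions, and it admits Sobolev integrands. Our claim of simplicity concerns the complete argument.

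\section{Related Work}
\label{sec:related}

The picture of a moving boundary that sweeps out a thin layer is a standard explanation of the transport theorem~\cite{Flanders}. Ren and Fu~\cite{RenFu} use it to interpret the surface term in a gradient estimator, while taking the formula itself from the transport and divergence theorems. Our proof makes this picture exact over a finite time interval, by letting the layer overlap itself and counting with signs. Reddiger and Poirier~\cite{Reddiger} prove transport theorems for manifolds with corners. Bothe and K\"ohne~\cite{Bothe} trace the space-time argument to lectures of H.~W.~Alt.

The work closest to ours in technique is on Lagrangian transport in fluids. Karrasch~\cite{Karrasch} and Hofherr and Karrasch~\cite{Hofherr} use the area formula to express the flux through a surface by the net number of crossings of each particle; see also Ding \emph{et al.}~\cite{Ding}. Our step \eqref{eqn:swap} is an identity of this kind, and its idea should be credited to that line of work. Related ideas appear in Rice's formula for level crossings~\cite{Rice} and in the homotopy formula for currents~\cite[4.1.9]{Federer}. For translations, our count reduces to the classical proof of the divergence theorem by entries and exits of parallel lines.

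Splitting a derivative into a pathwise part and a rate of jumps times their size is the principle of smoothed perturbation analysis~\cite{GongHo}. Ren and Fu~\cite{RenFu} remark that their surface estimator resembles estimators of that type. What we add is the combination of this splitting with the crossing identity into a complete proof of Theorem~\ref{thm:main}, which we have not seen elsewhere, and the analysis of the tail condition.

\section{Conclusion}

We have proved the gradient formula of Lee, Yu and Yang by following one sample at a time. The reparameterization term is the expected drift of the sample's objective, and the boundary term is the expected rate at which it changes by jumps. The formula can fail through a flux at infinity, and \eqref{eqn:tail} says exactly when it does not.

The proof also suggests an estimator. The integral of $\Bou_\tht$ over a parameter step is an expectation over the crossings of a single curve, and these can be located by root finding in one variable, without sampling from a surface. Whether this has acceptable variance for curved boundaries is a question that we leave open.

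\newpage
\appendix

\begin{center}
{\Large\bf Supplementary Material:\\[3pt]
Reparameterization Gradient by Counting Boundary Crossings}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We treat one region and one coordinate of $\tht$ at a time. So we drop the index $k$, call the coordinate $t$, and let $t=0$ be its given value. Then $\bV$ is a vector in $\R^n$. Put $D_t\defeq f_t^{-1}(R)$, and let $\bn$ be its outward unit normal. Differentiating $f_\tau^{-1}(f_\tau(\be))=\be$ in $\tau$ gives
\begin{equation}
\label{eqn:velocity}
\partial_\tau\, f_t^{-1}(f_\tau(\be))\big|_{\tau=t}=-\bV(\be,t).
\end{equation}
Assume for now that $r>0$, and cut off the integrand:
\[
\psi\defeq\chi_m\circ f_0^{-1},
\qquad
F(\be,t)\defeq\psi(f_t(\be))\,q(\be)\,h(\be,t).
\]
By \eqref{eqn:density}, $qh=q\log\big((r\circ f_t)\,|\det Df_t|\big)-q\log q$. So $F$ is $C^1$, and so is $s(\bz,t)=(qh)(f_t^{-1}(\bz),t)\,|\det Df_t^{-1}(\bz)|$.

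For $a<b$, let $T(\be)\defeq\{t\in[a,b]\mid\be\in\partial D_t\}$ be the set of \emph{crossing times} of $\be$. We compute:
\begin{align}
&\int_{D_b}F(\be,b)\,d\be-\int_{D_a}F(\be,a)\,d\be\nonumber\\
&\qquad=\int_{\R^n}\bigg(\int_a^b\indc{\be\in D_t}\,\partial_tF\,dt+\sum_{t\in T(\be)}F\,\sgn(\bV\cdot\bn)\bigg)d\be\label{eqn:ftc}\\
&\qquad=\int_a^b\bigg(\int_{D_t}\partial_tF\,d\be+\int_{\partial D_t}F\,\bV\cdot\dS\bigg)dt.\label{eqn:swap}
\end{align}
The integrals in the first and last lines converge absolutely, because $\psi$ has compact support. To justify the two steps, we use the substitution rule for maps that need not be one-to-one:

\begin{theorem}[Substitution rule]
\label{thm:substitution}
Let $O\subset\R^n$ be open and $\Phi:O\to\R^n$ be $C^1$. Then $\Phi$ maps $\{\det D\Phi=0\}$ to a null set, and
\[
\int_{\R^n}\sum_{\by\in\Phi^{-1}(\be)}g(\by)\,d\be=\int_O g(\by)\,|\det D\Phi(\by)|\,d\by
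\]
for every Borel $g$ that is non-negative or makes the right side absolutely convergent.
\end{theorem}

We apply it to the maps $\Phi_j(t,\bu)\defeq f_t^{-1}(\sigma_j(\bu))$ on $(a,b)\times U_j$, which send the time and place of a crossing to the sample that crosses. The first column of $D\Phi_j$ is $\bV$. For $\bu\in A_j$, the other columns are orthogonal to $\bn$ and span the area element $J$ of $\partial D_t$. As volume is base times height,
\begin{equation}
\label{eqn:jacobian}
|\det D\Phi_j|=|\bV\cdot\bn|\,J .
\end{equation}

First, \eqref{eqn:ftc} is the fundamental theorem of calculus for $t\mapsto\indc{\be\in D_t}F(\be,t)$. To see this, discard three null sets of samples:
\begin{itemize}
\item Those in $\partial D_a\cup\partial D_b$.
\item Those that meet a patch with $\bV\cdot\bn=0$. They form a null set by \eqref{eqn:jacobian} and Theorem~\ref{thm:substitution}.
\item Those that meet an edge. A bounded set of edges can be covered by balls of radii $\rho_i\le1$ with $\sum_i\rho_i^{n-1}$ arbitrarily small. Under the locally Lipschitz map $(t,\bz)\mapsto f_t^{-1}(\bz)$, the $i$-th ball sweeps a tube of volume $O(\rho_i^{n-1})$ during $[a,b]$.
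\end{itemize}
Take any other $\be$ and any $t\in T(\be)$. The sample $\be$ lies in $D_\tau$ or $\partial D_\tau$ exactly when the point $f_t^{-1}(f_\tau(\be))$ lies in $D_t$ or $\partial D_t$, respectively. By \eqref{eqn:velocity}, this point passes through $\partial D_t$ at $\tau=t$ with velocity $-\bV$. Since $\bn$ is outward and $\bV\cdot\bn\neq0$, the time $t$ is isolated in $T(\be)$, and $\indc{\be\in D_\tau}$ jumps there by $\sgn(\bV\cdot\bn)$. The compact set $T(\be)$ is thus finite, and the indicator is constant on each interval of $[a,b]\setminus T(\be)$. Integrating $\partial_tF$ over these intervals and adding the jumps gives \eqref{eqn:ftc}.

Second, \eqref{eqn:swap} is Fubini's theorem for the first term and substitution for the second. For the samples that we kept, the times $t\in T(\be)$ correspond one-to-one to the triples $(j,t,\bu)$ with $\bu\in A_j$ and $\Phi_j(t,\bu)=\be$. So Theorem~\ref{thm:substitution} and \eqref{eqn:jacobian} give
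\begin{align*}
\int_{\R^n}\sum_{t\in T(\be)}F\,\sgn(\bV\cdot\bn)\,d\be
&=\sum_j\int_a^b\!\!\int_{A_j}F\,\sgn(\bV\cdot\bn)\,|\bV\cdot\bn|\,J\,d\bu\,dt\\
&=\int_a^b\!\!\int_{\partial D_t}F\,\bV\cdot\dS\,dt .
\end{align*}
The same computation with absolute values justifies exchanging the sums and integrals.

It remains to differentiate and remove the cutoff. Both inner integrals in \eqref{eqn:swap} are continuous in $t$, by dominated convergence. For the first, this is because $\partial D_t$ is null. For the second, the integrand $F\,(\bV\cdot\bn)J$ is continuous in $t$ at fixed $\bu$, and it is bounded by a constant times the area element of $\partial R$ on the compact support of $\psi$. Also, $\int_{D_t}F\,d\be=\int_R\psi\,s\,d\bz$, and \eqref{eqn:velocity} gives $\partial_t\,\psi(f_t(\be))=-\bV\cdot\nabla\chi_m$ at $t=0$. Differentiating \eqref{eqn:swap} in $b$ at $b=0$ therefore yields
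\begin{equation}
\label{eqn:cutoff}
\int_R\psi\,\partial_ts\,d\bz
=\int_{D_0}\chi_m\,q\,\partial_th\,d\be
+\int_{\partial D_0}\chi_m\,qh\,\bV\cdot\dS
-\int_{D_0}qh\,\bV\cdot\nabla\chi_m\,d\be .
\end{equation}
If $r$ has zeros, apply \eqref{eqn:cutoff} to $r+\delta$ and let $\delta\downarrow0$. Each of the four integrands is affine in $\log(r+\delta)$ or in $1/(r+\delta)$, so it lies between its values at $\delta=0$ and $\delta=1$. These are integrable, and hence \eqref{eqn:cutoff} holds for $r$ as well.

Finally, sum \eqref{eqn:cutoff} over the regions and let $m\to\infty$. The cutoffs $\psi$ and $\chi_m$ lie in $[0,1]$ and tend to $1$ pointwise. By the domination condition, the left side tends to $\sum_k\int_{R_k}\partial_ts_k\,d\bz=\partial_t\ELBO$. By the tail condition, the three terms on the right tend to the chosen component of $\Rep_\tht$, that of $\Bou_\tht$, and zero. \qed

\medskip
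Steps \eqref{eqn:ftc} and \eqref{eqn:swap} use only that $F$ is Borel, that it is $C^1$ in $t$, and that the integrals converge absolutely. Taking $F=q\,h_k$ in them and summing over $k$ proves Corollary~\ref{cor:integrated}.

\section{Proof of Theorem~\ref{thm:substitution}}
\label{sec:substitution}

This theorem is the $C^1$, equal-dimension case of the area formula~\cite[3.2.5]{Federer}. We include its standard proof, so that the argument above depends only on the one-to-one substitution rule.

Let $Z\defeq\{\det D\Phi=0\}$. Divide a closed cube in $O$ into $L^n$ equal subcubes. On a subcube that contains a point of $Z$, the map $\Phi$ differs from its affine approximation at that point by $o(1/L)$, uniformly over the subcubes. The approximation maps the subcube to a set of diameter $O(1/L)$ in a hyperplane. So the image of the subcube under $\Phi$ has volume $o(L^{-n})$, and these volumes add up to $o(1)$. Countably many cubes cover $O$. Hence $\Phi(Z)$ is null, and $Z$ contributes to neither side of the formula.

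By the inverse function theorem, $O\setminus Z$ is a countable disjoint union of Borel sets, each inside an open set on which $\Phi$ is a diffeomorphism. Apply the ordinary substitution rule on each of them and add the results. This proves the formula for $g\ge0$, and the general case follows by taking positive and negative parts. \qed

\end{document}
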